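# Hardy-Schatten Norms, a Multilevel Bounded Real Lemma and Universal Controllers of Plant Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subject of this paper is linear time-invariant (LTI) output feedback for a linear stochastic plant, with the cumulants of the output energy as performance indices. Their growth rates are determined by the Hardy-Schatten $\mathcal H_q$-norms of the closed-loop system, and each choice of nonnegative weights for them poses a different control problem. We show that one controller solves all these problems up to an absolute scaling of the output. Under the regularity assumptions of linear quadratic Gaussian (LQG) control, there is a stabilizing controller of the same order as the plant whose closed-loop $\mathcal H_q$-norm is at most 24 times the infimum over LTI controllers of any order, simultaneously for all $2\le q\le\infty$. With the scaling factor 40, the same controller serves every nonnegative convex trace functional of the output spectral density. The constants depend neither on the plant nor on its dimensions. Without regularity assumptions, every finite-dimensional, strictly proper stabilizing controller with a nonzero closed-loop system can be replaced by one of plant order which at most doubles each of the norms. The main tool is a bounded real lemma with many gain levels and one Lyapunov matrix, which leads to linear matrix inequalities for the controller. By contrast, for each finite $q>2$, there is a plant on which the LQG controller and all risk-sensitive controllers lose a factor of more than $q/9$.

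## I. Introduction

We study a multivariable linear plant which is driven by a Wiener process and controlled on the basis of noisy observations. The quantity to be kept small is the output energy, that is, the time integral of the squared controlled output. Since this quantity is random, the designer has to choose which features of its distribution to penalize.

LQG control [3] penalizes the mean, and risk-sensitive, or minimum entropy, control [4] penalizes an exponential moment. Both lead to controllers of the same order $n$ as the plant. Vladimirov and Petersen [1] related the cumulants of the output energy to the Hardy-Schatten norms of the closed-loop system and proposed to weight them freely. They called the resulting problems *output energy cumulant* (OEC) control problems. For the quadro-quartic criterion, which combines the first two cumulants, they fixed the controller order at $n$ and derived necessary conditions of optimality. The later paper [2] computes more general trace functionals for a given system.

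This programme raises two questions. The first is how much is lost by fixing the order at $n$. Exact optima need not have finite order once the classical criteria are abandoned, as is known from mixed $\mathcal H_2/\mathcal H_\infty$ control [5]. The second question is how to choose the weights, and how badly different choices can conflict.

We answer both questions up to absolute constants. Reduction to order $n$ costs at most a factor of 2 in all the norms at once, for any nonzero closed-loop system (Theorem 3). For a plant satisfying the usual LQG assumptions, a single controller of order $n$ is within a factor of 24 of the optimum for every $\mathcal H_q$-norm with $2\le q\le\infty$ (Theorem 4). Up to this scaling of the output, it is therefore optimal for every OEC criterion with nonnegative weights. We call such a controller *universal*. If the state is measured, a static gain is universal (Theorem 5). No such bound holds for the risk-sensitive family, even if its parameter is tuned separately for each norm (Theorem 6).

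The closest earlier results concern analytic approximation. Kaftal, Larson and Weiss [6] found that one approximant can nearly attain both the quadratic and the uniform distance. Foias and Frazho [7] obtained this property for the central solution of the commutant lifting problem. Pisier [9] extended such results, together with the interpolation theorem of Jones [8], to Schatten classes. When no bound on the order is required, near-optimality at all levels follows from this theory by a selection argument from real interpolation [10], which we use in Lemma 3. Kislyakov and Zlotnikov [11] split a scalar function at one level without leaving a given coinvariant subspace of the shift, which plays the role of a state space. Best matrix approximation in a fixed Schatten norm is studied in [12], and iterative synthesis for such norms from frequency data in [13]. To our knowledge, no earlier result gives a controller of plant order with a guarantee that is uniform over the norms and the plants.

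The new ingredient is Theorem 1. It converts a noncausal splitting of a system into any number of gain levels into a causal splitting in the original state space, certified by a single Lyapunov matrix. The loss is independent of the number of levels and of all dimensions. The Lyapunov matrix is a variant of the available storage of Willems [15], with an additional penalty on the noncausal part of the response. Because there is only one such matrix, the change of variables of Scherer, Gahinet and Chilali [14] then yields a controller of order $n$.

All comparisons below are with LTI controllers. The constants are not claimed to be sharp.

## II. Output energy criteria and clipping of singular values

Let $\mathcal L_2$ be the space of square integrable matrix-valued functions on the imaginary axis which satisfy $F(-i\omega)=\overline{F(i\omega)}$. These are the Fourier transforms of real, possibly noncausal, square integrable impulse responses. The causal elements form $\mathcal H_2$, and the rational ones among them form $\mathcal{RH}_2$. We write $(A,B,C)$ for $C(sI-A)^{-1}B$.

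Let $S:=FF^*$, and let $\sigma_k(\omega)$ be the singular values of $F(i\omega)$. The Hardy-Schatten norms are

$$
\|F\|_q:=\Big(\frac1{2\pi}\int_{\mathbb R}\sum_k\sigma_k(\omega)^q\,d\omega\Big)^{1/q},
\qquad
\|F\|_\infty:=\operatorname*{ess\,sup}_\omega\max_k\sigma_k(\omega).
\tag{1}
$$

Suppose $F\in\mathcal{RH}_2$ is driven by a standard Wiener process and has stationary output $z$. By [1] and [2, Theorem 1], the $k$th cumulant of the energy $\mathcal E_T:=\int_0^T|z_t|^2dt$ satisfies

$$
\lim_{T\to\infty}\mathbf K_k(\mathcal E_T)/T=(2k-2)!!\,\|F\|_{2k}^{2k}.
\tag{2}
$$

By an *OEC criterion* we mean a sum $\sum_{k\ge1}\beta_k\|F\|_{2k}^{2k}$ with all $\beta_k\ge0$. More generally, let $\Phi$ be the class of lower semicontinuous convex functions $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(0)=0$, and put

$$
J_\varphi(F):=\frac1{2\pi}\int_{\mathbb R}\operatorname{Tr}\varphi(S)\,d\omega .
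\tag{3}
$$

The quadro-quartic functional $\mathbf Q_\theta$ of [1] corresponds to $\varphi(s)=s+\theta s^2/2$. The risk-sensitive criterion with parameter $\theta>0$ corresponds to $\varphi_\theta(s):=-\theta^{-1}\ln(1-\theta s)$, extended by $+\infty$ for $s\ge1/\theta$. The LQG criterion corresponds to $\varphi_0(s):=s$.

The class $\Phi$ is invariant under dilations of the argument. Hence an inequality $J_\varphi(G)\le J_\varphi(F)$, valid for all $\varphi\in\Phi$, is preserved when $F$ and $G$ are multiplied by the same positive constant.

We will control all these criteria through the *clipping error*

$$
d_F(\lambda):=\min_{\|G\|_\infty\le\lambda}\|F-G\|_2
=\Big(\frac1{2\pi}\int_{\mathbb R}\sum_k(\sigma_k-\lambda)_+^2\,d\omega\Big)^{1/2},
\qquad\lambda\ge0 .
\tag{4}
$$

The second equality holds because $\sigma_k(F-G)\ge\sigma_k(F)-\lambda$. The minimum is attained by replacing each $\sigma_k$ with $\min(\sigma_k,\lambda)$. The function $d_F$ is nonincreasing, and the first expression in (4) shows that, for $t>0$,

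$$
d_{tF}(t\lambda)=t\,d_F(\lambda),
\qquad
d_{F+G}(\lambda+\mu)\le d_F(\lambda)+d_G(\mu).
\tag{5}
$$

We also use two related quantities, with $v\ge0$ and $0/0:=0$:

$$
\rho_F(v):=\frac1{2\pi}\int_{\mathbb R}\sum_k\frac{(\sigma_k^2-v)_+^2}{\sigma_k^2}\,d\omega,
\qquad
E_F(v):=\frac1{2\pi}\int_{\mathbb R}\sum_k(\sigma_k^2-v)_+\,d\omega .
$$

Comparison of the integrands gives

$$
d_F(\lambda)^2\le\rho_F(\lambda^2)\le E_F(\lambda^2),
\qquad
E_F(2\lambda^2)\le2\,d_F(\lambda)^2 .
\tag{6}
$$

The last inequality follows from $2(\sigma-\lambda)^2-(\sigma^2-2\lambda^2)=(\sigma-2\lambda)^2$.

**Lemma 1.** *Let $F,G\in\mathcal L_2$, $2\le q\le\infty$ and $\varphi\in\Phi$.*

*(a) If $d_G(\lambda)\le d_F(\lambda)$ for all $\lambda\ge0$, then $\|G\|_q\le\|F\|_q$.*

*(b) If $d_G(\lambda)^2\le\rho_F(\lambda^2)$ for all $\lambda\ge0$, then $\|G\|_q\le\frac65\|F\|_q$.*

*In both cases, $J_\varphi(G)\le J_\varphi(\sqrt2F)$.*

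*Proof.* For $q=2$ take $\lambda=0$. For $q=\infty$ take $\lambda=\|F\|_\infty$ if this is finite. For $2<q<\infty$, put $c_q:=q(q-1)(q-2)/2$. Direct integration gives

$$
c_q\int_0^\sigma\lambda^{q-3}(\sigma-\lambda)^2d\lambda=\sigma^q,
\qquad
c_q\int_0^\sigma\lambda^{q-3}\frac{(\sigma^2-\lambda^2)^2}{\sigma^2}d\lambda=\frac{4(q-1)}{q+2}\,\sigma^q .
$$

Integrating the hypothesis against $c_q\lambda^{q-3}d\lambda$ proves (a). It also proves (b), because

$$
\frac{4(q-1)}{q+2}\le\frac{q+2}3\le\Big(\frac65\Big)^q .
$$

Here the first inequality is $(q-4)^2\ge0$, and the second follows from $\mathrm e^t\ge\mathrm et$ with $t=(q+2)\ln\frac65$.

In both cases, (6) gives

$$
E_G(2\lambda^2)\le2d_G(\lambda)^2\le2E_F(\lambda^2)=E_{\sqrt2F}(2\lambda^2).
$$

Thus the last assertion holds for finite nonnegative combinations of the functions $(s-v)_+$, $v\ge0$. Every $\varphi\in\Phi$ is an increasing limit of such combinations, namely of maxima of zero and finitely many affine minorants. Monotone convergence completes the proof. ∎

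## III. Multilevel bounded real lemma in state space

Fix $N\ge1$ and levels $0=v_0<v_1<\dots<v_N$, and put

$$
\tau_j:=v_j-v_{j-1},\qquad\kappa:=11/4 .
$$

Let $F=(A,B,C)$ be a real realization with $m$ inputs, not necessarily minimal. A *certificate* for it consists of a matrix $X\succ0$ and matrices $L_1,\dots,L_N$ of the same size as $B$ such that

$$
A^{\rm T}X+XA+C^{\rm T}C+\frac1\kappa\sum_{j=1}^N\frac{L_jL_j^{\rm T}}{\tau_j}\prec0 .
\tag{7}
$$

The *residuals* of the certificate are the numbers

$$
r_j:=\operatorname{Tr}(R_j^{\rm T}X^{-1}R_j),
\qquad
R_j:=XB-\sum_{i=1}^jL_i,
\qquad j=0,\dots,N .
\tag{8}
$$

**Lemma 2.** *If $F=(A,B,C)$ has a certificate, then $A$ is Hurwitz. Moreover, the systems $H_j:=\big(A,X^{-1}\sum_{i\le j}L_i,C\big)$ satisfy*

$$
\|H_j\|_\infty^2\le\kappa v_j,\qquad\|F-H_j\|_2^2\le r_j,\qquad j=0,\dots,N .
\tag{9}
$$

*In particular, $d_F(\sqrt{\kappa v_j})^2\le r_j$.*

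*Proof.* By (7), the matrix $A$ is Hurwitz and $X$ dominates the observability Gramian. Since $F-H_j=(A,X^{-1}R_j,C)$, the second bound follows.

The first bound is trivial for $j=0$. For $j\ge1$, put $L:=\sum_{i\le j}L_i$. The Cauchy-Schwarz inequality gives $LL^{\rm T}/v_j\preceq\sum_{i\le j}L_iL_i^{\rm T}/\tau_i$. Hence

$$
A^{\rm T}X+XA+C^{\rm T}C+LL^{\rm T}/(\kappa v_j)\prec0,
$$

and the ordinary bounded real lemma [3] applies to $H_j$. ∎

The next theorem is the converse, with a loss that does not grow with $N$.

**Theorem 1.** *Let $F=(A,B,C)\ne0$, with $A$ Hurwitz.*

*(a) Suppose $G_1,\dots,G_N\in\mathcal L_2$ have the same size as $F$ and satisfy*

$$
\sum_{j=1}^NG_jG_j^*/\tau_j\preceq I
\tag{10}
$$

*almost everywhere on the imaginary axis. Then there is a certificate with*

$$
r_j\le\kappa\Big\|F-\sum_{i=1}^jG_i\Big\|_2^2,\qquad j=0,\dots,N .
\tag{11}
$$

*(b) There is a certificate with $r_j\le\kappa\rho_F(v_j)$ for $j=0,\dots,N$.*

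*In both cases, the set of matrices $X$ which occur in such certificates has nonempty interior in the space of symmetric matrices.*

*Proof.* Let $f$ and $g_j$ be the impulse responses of $F$ and $G_j$ on $\mathbb R$. Let $\mathcal G$ be the operator of convolution with

$$
g:=\begin{bmatrix}g_1/\sqrt{\tau_1}&\cdots&g_N/\sqrt{\tau_N}\end{bmatrix}.
$$

By (10), $\mathcal G$ is a contraction between the corresponding spaces $L_2(\mathbb R)$. In this proof, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to these spaces, and functions on subintervals are extended by zero.

*Step 1: a storage function.* For a state vector $x$, let $z_x(t):=C\mathrm e^{At}x$ for $t\ge0$. For $t\ge0$ and $h\in L_2[0,\infty)$, define

$$
\Lambda_t(x,h):=\int_t^\infty|z_x+\mathcal Gh|^2-3\int_{-\infty}^t|\mathcal Gh|^2-2\|h\|^2 .
\tag{12}
$$

Since $\Lambda_0(0,h)\le-\|h\|^2$, the continuous quadratic functional $\Lambda_0(x,\cdot)$ has a unique maximizer $h_x$, which is linear in $x$. The maximum is a quadratic form $x^{\rm T}\Xi x$ with $\Xi$ symmetric. Put

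$$
\zeta_x:=
\begin{cases}
z_x+\mathcal Gh_x&\text{on }[0,\infty),\\
-3\,\mathcal Gh_x&\text{on }(-\infty,0).
\end{cases}
$$

The stationarity condition is

$$
\langle\zeta_x,\mathcal Gh\rangle=2\langle h_x,h\rangle
\qquad\text{for all }h\in L_2[0,\infty).
\tag{13}
$$

Thus $2h_x(t)=\int_{\mathbb R}g(s-t)^{\rm T}\zeta_x(s)\,ds$ for $t\ge0$. As a convolution of two square integrable functions, this is continuous in $t$. Define matrices $M_j$ by $M_j^{\rm T}x:=\int_{\mathbb R}g_j^{\rm T}\zeta_x$. Then

$$
4|h_x(0)|^2=\sum_j|M_j^{\rm T}x|^2/\tau_j .
\tag{14}
$$

Polarization and (13) give, for any other state vector $\tilde x$,

$$
\tilde x^{\rm T}\Xi x
=\langle\zeta_x,z_{\tilde x}+\mathcal Gh_{\tilde x}\rangle-2\langle h_x,h_{\tilde x}\rangle
=\langle\zeta_x,z_{\tilde x}\rangle .
\tag{15}
$$

*Step 2: a lower bound for the storage function.* Write $\zeta:=\zeta_x$ and $\eta:=\mathcal Gh_x$, and let the subscripts $\pm$ denote restrictions to the two half-lines. By (13) with $h=h_x$, and since $\|\eta\|\le\|h_x\|$,

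$$
\langle\zeta_+,\eta_+\rangle=2\|h_x\|^2+3\|\eta_-\|^2\ge2\|\eta_+\|^2+5\|\eta_-\|^2 .
$$

Therefore

$$
\langle\zeta_+,\eta_+\rangle
\le2\langle\zeta_+,\eta_+\rangle-2\|\eta_+\|^2-5\|\eta_-\|^2
\le\tfrac12\|\zeta_+\|^2-\tfrac59\|\zeta_-\|^2 .
$$

Since $z_x=\zeta_+-\eta_+$, it follows from (15) that

$$
x^{\rm T}\Xi x=\|\zeta_+\|^2-\langle\zeta_+,\eta_+\rangle\ge\tfrac12\|\zeta_x\|^2 .
\tag{16}
$$

*Step 3: dissipation.* Let $t>0$ and $x_t:=\mathrm e^{At}x$. Since $\mathcal G$ commutes with translations, $x_t^{\rm T}\Xi x_t$ is the maximum of $\Lambda_t(x,h)$ over $h\in L_2[t,\infty)$. For every such $h$,

$$
\Lambda_0(x,h)-\Lambda_t(x,h)
=\int_0^t\big(|z_x+\mathcal Gh|^2+3|\mathcal Gh|^2\big)
\ge\frac34\int_0^t|z_x|^2 .
$$

Write $h-h_x=h'+h''$, where $h'$ is the restriction of $-h_x$ to $[0,t]$ and $h''\in L_2[t,\infty)$. Expansion about the maximizer gives

$$
\begin{aligned}
\Lambda_0(x,h)-x^{\rm T}\Xi x&=\Lambda_0(0,h'+h'')\\
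&\le2\|\mathcal Gh'\|^2+2\|\mathcal Gh''\|^2-2\|h'\|^2-2\|h''\|^2\\
&\le2\|\mathcal Gh'\|^2-2\|h'\|^2 .
\end{aligned}
$$

By Young's inequality, $\|\mathcal Gh'\|\le\|g\|\int_0^t|h_x|=O(t)$, independently of $h$. Combining these estimates and maximizing over $h$, we obtain

$$
x_t^{\rm T}\Xi x_t-x^{\rm T}\Xi x\le-\frac34\int_0^t|z_x|^2-2\int_0^t|h_x|^2+O(t^2).
$$

Divide by $t$, let $t\to0$ and use (14). This gives

$$
A^{\rm T}\Xi+\Xi A+\tfrac34C^{\rm T}C+\tfrac12\sum_jM_jM_j^{\rm T}/\tau_j\preceq0 .
$$

In terms of $X:=\frac43\Xi\succeq0$ and $L_j:=\frac43M_j$, the inequality becomes

$$
A^{\rm T}X+XA+C^{\rm T}C+\frac38\sum_jL_jL_j^{\rm T}/\tau_j\preceq0 .
\tag{17}
$$

*Step 4: residuals.* Let $\ell\in\mathbb R^m$ and $f_j:=f-\sum_{i\le j}g_i$. Since $z_{B\ell}=f\ell$, the identity (15) and the definition of $M_i$ give $x^{\rm T}R_j\ell=\frac43\langle\zeta_x,f_j\ell\rangle$. By (16),

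$$
|x^{\rm T}R_j\ell|^2\le\tfrac83\,(x^{\rm T}Xx)\,\|f_j\ell\|^2 .
\tag{18}
$$

Take $j=0$ and $x=B\ell$, and sum over an orthonormal basis of vectors $\ell$. Since $F\neq0$, we get

$$
\operatorname{Tr}(B^{\rm T}XB)\le\tfrac83\|F\|_2^2<\kappa\|F\|_2^2 .
\tag{19}
$$

*Step 5: strict inequalities.* For $D\succ0$, replace $(X,L_1)$ by $(X+D,L_1+DB)$. This leaves $R_1,\dots,R_N$ unchanged. By (18),

$$
\ell^{\rm T}R_j^{\rm T}(X+D)^{-1}R_j\ell\le\tfrac83\|f_j\ell\|^2,
$$

and summation over a basis proves (11) for $j\ge1$.

Now take $D=\varepsilon X_0$, where $A^{\rm T}X_0+X_0A=-I$. Since $1/\kappa<3/8$,

$$
\kappa^{-1}(L_1+DB)(L_1+DB)^{\rm T}\preceq\tfrac38L_1L_1^{\rm T}+O(\varepsilon^2)I .
$$

By (17), the left-hand side of (7) is then at most $(-\varepsilon+O(\varepsilon^2))I$. Thus (7) holds for small $\varepsilon>0$. By (19), so does (11) for $j=0$, with strict inequality. Both strict inequalities persist for all $D\succ0$ near $\varepsilon X_0$. This proves (a) and the assertion about the interior.

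*Step 6: proof of (b).* For $s>0$, let $\chi_j(s):=\min(s,v_j)/s$, and put $\chi_j(0):=0$. Define

$$
G_j:=(\chi_j-\chi_{j-1})(S)\,F\in\mathcal L_2 .
$$

On an eigenvector of $S$ with eigenvalue $s>0$, the matrix $G_jG_j^*$ acts as multiplication by $l_j^2/s$, where $l_j:=\min(s,v_j)-\min(s,v_{j-1})\in[0,\tau_j]$. On $\ker S$ it vanishes. Condition (10) holds because

$$
\sum_j\frac{l_j^2}{s\tau_j}\le\sum_j\frac{l_j}s\le1 .
$$

Finally, $F-\sum_{i\le j}G_i=(I-\chi_j(S))F$ has squared $\mathcal L_2$-norm $\rho_F(v_j)$, so (b) follows from (a). ∎

## IV. Matrix inequalities for controllers of plant order

As in [1], the plant has an $n$-dimensional state and is driven by a standard Wiener process $w$:

$$
\begin{aligned}
dx_t&=Ax_t\,dt+B_1dw_t+B_2u_t\,dt,\\
z_t&=C_1x_t+D_{12}u_t,\\
dy_t&=C_2x_t\,dt+D_{21}dw_t .
\end{aligned}
\tag{20}
$$

A controller of order $\nu$ is a strictly proper system

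$$
d\xi_t=a\xi_t\,dt+b\,dy_t,\qquad u_t=c\xi_t,\qquad\xi_t\in\mathbb R^\nu .
\tag{21}
$$

With the state ordered as $(x,\xi)$, the closed-loop system is $F=(\mathcal A,\mathcal B,\mathcal C)$, where

$$
\mathcal A=\begin{bmatrix}A&B_2c\\bC_2&a\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}B_1\\bD_{21}\end{bmatrix},\qquad
\mathcal C=\begin{bmatrix}C_1&D_{12}c\end{bmatrix}.
$$

The controller is stabilizing if $\mathcal A$ is Hurwitz. Let $\mathcal F$ be the set of closed-loop transfer functions produced by stabilizing controllers of all finite orders. Let $\mathcal F_n$ be the subset produced by those of order $n$.

Following [14], introduce symmetric $(n\times n)$-matrices $P,Q$ and matrices $\hat a,\hat b,\hat c$ of the sizes of a controller of order $n$. Put

$$
\mathbf X:=\begin{bmatrix}P&I\\I&Q\end{bmatrix},\qquad
\mathbf A:=\begin{bmatrix}AP+B_2\hat c&A\\\hat a&QA+\hat bC_2\end{bmatrix},
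$$

$$
\mathbf B:=\begin{bmatrix}B_1\\QB_1+\hat bD_{21}\end{bmatrix},\qquad
\mathbf C:=\begin{bmatrix}C_1P+D_{12}\hat c&C_1\end{bmatrix}.
$$

The remaining unknowns are matrices $\mathbf L_1,\dots,\mathbf L_N$ of the same size as $\mathbf B$ and symmetric matrices $Z_0,\dots,Z_N$. With $\mathbf R_j:=\mathbf B-\sum_{i\le j}\mathbf L_i$, consider the conditions

$$
\begin{gathered}
\mathbf X\succ0,\qquad
\mathbf A+\mathbf A^{\rm T}+\mathbf C^{\rm T}\mathbf C+\frac1\kappa\sum_{j=1}^N\frac{\mathbf L_j\mathbf L_j^{\rm T}}{\tau_j}\prec0,\\
\begin{bmatrix}\mathbf X&\mathbf R_j\\\mathbf R_j^{\rm T}&Z_j\end{bmatrix}\succeq0,\qquad j=0,\dots,N .
\end{gathered}
\tag{22}
$$

After a Schur complement in the second condition, these are linear matrix inequalities in all the unknowns.

**Theorem 2.** *Consider any plant (20) and any levels $0=v_0<\dots<v_N$.*

*(a) For every nonzero $F\in\mathcal F$, the inequalities (22) have a solution with $\operatorname{Tr}Z_j\le\kappa\rho_F(v_j)$ for all $j$.*

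*(b) Every solution of (22) defines a stabilizing controller of order $n$ by*

$$
\begin{gathered}
a=(I-QP)^{-1}(\hat a-QAP-QB_2\hat c-\hat bC_2P),\\
b=(I-QP)^{-1}\hat b,\qquad c=\hat c .
\end{gathered}
\tag{23}
$$

*Its closed-loop system $F'$ satisfies $d_{F'}(\sqrt{\kappa v_j})^2\le\operatorname{Tr}Z_j$ for all $j$.*

*Proof.* Consider a controller of order $\nu$, a symmetric matrix $X$ of order $n+\nu$, and $(n\times\nu)$-matrices $\tilde P,\tilde Q$ such that

$$
\Pi^{\rm T}X=\begin{bmatrix}I&0\\Q&\tilde Q\end{bmatrix},
\qquad\text{where}\quad
\Pi:=\begin{bmatrix}P&I\\\tilde P^{\rm T}&0\end{bmatrix}.
\tag{24}
$$

Suppose also that

$$
\hat c=c\tilde P^{\rm T},\qquad\hat b=\tilde Qb,\qquad
\hat a=QAP+QB_2\hat c+\hat bC_2P+\tilde Qa\tilde P^{\rm T}.
\tag{25}
$$

Block multiplication and the symmetry of $X$ then give

$$
\Pi^{\rm T}X\Pi=\mathbf X,\qquad
\Pi^{\rm T}X\mathcal A\Pi=\mathbf A,\qquad
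\Pi^{\rm T}X\mathcal B=\mathbf B,\qquad
\mathcal C\Pi=\mathbf C .
\tag{26}
$$

(a) By appending decoupled stable states to the controller, we may assume that $\nu\ge n$. Take a certificate for $(\mathcal A,\mathcal B,\mathcal C)$ from Theorem 1(b). Let $[P\ \ \tilde P]$ and $[Q\ \ \tilde Q]$ be the first $n$ rows of $X^{-1}$ and $X$, respectively, so that (24) holds.

Since $X$, and hence $X^{-1}$, can be varied over an open set, we can arrange that $\tilde P$ has rank $n$. Then $\Pi$ has full column rank. Define $\hat a,\hat b,\hat c$ by (25), and put $\mathbf L_j:=\Pi^{\rm T}L_j$ and $Z_j:=R_j^{\rm T}X^{-1}R_j$. By (26), the conditions (22) follow by congruence from $X\succ0$, from (7) and from

$$
\begin{bmatrix}X&R_j\\R_j^{\rm T}&Z_j\end{bmatrix}\succeq0 .
$$

Moreover, $\operatorname{Tr}Z_j=r_j\le\kappa\rho_F(v_j)$.

(b) Since $\mathbf X\succ0$, the matrix $I-QP$ is nonsingular. Put $\tilde P:=I$ and $\tilde Q:=I-QP$. Then $\Pi$ is square and nonsingular, and $X:=\Pi^{-\rm T}\mathbf X\Pi^{-1}\succ0$ satisfies (24). The controller (23) satisfies (25). By (26), the matrices $X$ and $L_j:=\Pi^{-\rm T}\mathbf L_j$ form a certificate for its closed-loop system, with residuals

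$$
r_j=\operatorname{Tr}(\mathbf R_j^{\rm T}\mathbf X^{-1}\mathbf R_j)\le\operatorname{Tr}Z_j .
$$

Lemma 2 now applies. ∎

For a piecewise linear cost $\varphi(s)=\sum_j\beta_j(s-v_j)_+$ with $\beta_j\ge0$, Theorem 2 gives a semidefinite program: minimize $\kappa^{-1}\sum_j\beta_j\operatorname{Tr}Z_j$ subject to (22). By (6), its infimum is at most $J_\varphi(F)$ for every nonzero $F\in\mathcal F$. Also by (6), the objective at any feasible point is at least $J_\varphi(F'/\sqrt{2\kappa})$. The program thus supplies both a controller of order $n$ and a lower bound for controllers of all orders.

## V. Reduction to plant order

**Theorem 3.** *For any plant (20) and any nonzero $F\in\mathcal F$, there is $F'\in\mathcal F_n$ such that*

$$
\|F'\|_q\le2\|F\|_q,\qquad
J_\varphi(F')\le J_\varphi\Big(\frac{5\sqrt2}3F\Big)
\tag{27}
$$

*for all $2\le q\le\infty$ and all $\varphi\in\Phi$.*

*Proof.* Let $\alpha:=100/99$, so that $\alpha\kappa=25/9$. Since $\rho_F(v)\to\rho_F(0)=\|F\|_2^2>0$ as $v\to0$, there is $v_1>0$ with $\rho_F(0)\le\alpha\rho_F(v_1)$. Put $v_j:=\alpha^{j-1}v_1$ for $j\ge1$, and choose $N$ so that $v_N\ge\|F\|_\infty^2$. Then $\rho_F(v_N)=0$.

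The function $\rho_F$ is nonincreasing. Hence, for every $v\ge0$, there is an index $j$ with

$$
v_j\le\alpha v,\qquad\rho_F(v_j)\le\alpha\rho_F(v).
$$

Indeed, take $j=0$ if $v\le v_1$, take $j=N$ if $v\ge v_N$, and otherwise take the least $j$ with $v_j\ge v$.

Theorem 2 provides $F'\in\mathcal F_n$ with

$$
d_{F'}(\sqrt{\kappa v_j})^2\le\kappa\rho_F(v_j),\qquad j=0,\dots,N .
\tag{28}
$$

Choosing $j$ as above for $v=\lambda^2$, we obtain $d_{F'}(\frac53\lambda)^2\le\frac{25}9\rho_F(\lambda^2)$ for all $\lambda\ge0$. By (5), this is the hypothesis of Lemma 1(b) for $G=\frac35F'$, and (27) follows. ∎

In particular, $\mathbf Q_\theta(F')\le\mathbf Q_\theta(2F)$ for every $\theta\ge0$. This bounds the cost of the order restriction in the quadro-quartic problem of [1].

## VI. Universal controller

We call the plant *regular* if it satisfies the standard assumptions of LQG control:

- $(A,B_2)$ is stabilizable and $(A,C_2)$ is detectable;
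- $D_{12}$ has full column rank, and so does $\begin{bmatrix}A-i\omega I&B_2\\C_1&D_{12}\end{bmatrix}$ for all real $\omega$;
- $D_{21}$ has full row rank, and so does $\begin{bmatrix}A-i\omega I&B_1\\C_2&D_{21}\end{bmatrix}$ for all real $\omega$.

Let $F_0\in\mathcal F_n$ be the closed-loop system of the LQG controller for such a plant. We use the Youla parameterization in the following form [3, Chapter 14]. There are stable, proper, real rational functions $U,V$, with $U^*U=I$ and $VV^*=I$ on the imaginary axis, such that

$$
\mathcal F=F_0+\mathcal D,\qquad
\mathcal D:=\{UYV:\ Y\in\mathcal{RH}_2\},\qquad
F_0\perp\mathcal D\ \text{ in }\mathcal L_2 .
\tag{29}
$$

The $\mathcal H_2$-closure $\overline{\mathcal F}$ is obtained by allowing all $Y\in\mathcal H_2$, and so accounts for infinite-dimensional controllers. Define the optimal clipping error and the optimal gain by

$$
\delta(\lambda):=\inf_{F\in\mathcal F}d_F(\lambda),\qquad
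\gamma:=\inf_{F\in\mathcal F}\|F\|_\infty .
$$

Since $|d_F(\lambda)-d_G(\lambda)|\le\|F-G\|_2$, the first infimum is unchanged if it is taken over $\overline{\mathcal F}$.

The next lemma nearly attains $\delta$ at all levels, with no control of the order. Its proof is the selection and telescoping argument of real interpolation [10], with Theorem 1 used to keep the functions rational.

**Lemma 3.** *Suppose (29) holds and $F_0\ne0$. Then there is $\tilde F\in\mathcal F$ such that $d_{\tilde F}(12\lambda)\le12\,\delta(\lambda)$ for all $\lambda\ge0$.*

*Proof.* We first show that, for any $\Delta\in\mathcal D$ and $\lambda>0$, there is a splitting

$$
\Delta=\Delta'+\Delta'',\qquad\Delta',\Delta''\in\mathcal D,\qquad
\|\Delta'\|_\infty\le\sqrt\kappa\,\lambda,\qquad
\|\Delta''\|_2\le\sqrt\kappa\,d_\Delta(\lambda).
\tag{30}
$$

The map $Y\mapsto UYV$ preserves nonzero singular values, so it suffices to split $Y\ne0$ within $\mathcal{RH}_2$. Apply Theorem 1(a) to $Y$, with $N=1$, $v_1=\lambda^2$ and $G_1$ the minimizer in (4). Lemma 2 then gives (30).

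The function $\delta$ is nonincreasing and vanishes for large $\lambda$. By (5) and the convexity of $\mathcal F$, it is convex, and hence continuous on $(0,\infty)$. By Lemma 4 of the Appendix, it is also continuous at zero.

Put $\lambda_0:=0$ and $\delta_j:=\delta(\lambda_j)$. As long as $\delta_j>0$, define

$$
\lambda_{j+1}:=\min\{\lambda\ge2\lambda_j:\ \delta(\lambda)\le\delta_j/2\}.
$$

Since $\delta_0=\|F_0\|_2>0$, we have $\lambda_1>0$. The process therefore stops at some index $M\ge1$ with $\delta_M=0$. By Lemma 4, $\lambda_M\ge\gamma$.

For every $\lambda\ge0$, there is an index $j$ with

$$
\lambda_j\le2\lambda,\qquad\delta_j\le2\delta(\lambda).
\tag{31}
$$

For $\lambda\ge\lambda_M$, take $j=M$. Otherwise, let $\lambda_i\le\lambda<\lambda_{i+1}$. If $\lambda_{i+1}=2\lambda_i$, take $j=i+1$. If $\lambda_{i+1}>2\lambda_i$, then the minimality of $\lambda_{i+1}$ and the monotonicity of $\delta$ give $\delta(\lambda)>\delta_i/2$, so we can take $j=i$.

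Let $\alpha:=6/(1+3\sqrt\kappa)>1$. For each $j$, choose $F_j\in\mathcal F$ with

$$
d_{F_j}(\alpha\lambda_j)\le\alpha\delta_j .
$$

For $j=0$, the LQG system has this property. For $0<j<M$, the choice is possible because $\delta_j>0$. For $j=M$, it is possible because $\alpha\lambda_M>\gamma$.

By (5) and (30), we can write $F_{i+1}-F_i=\Delta_i'+\Delta_i''$ with both terms in $\mathcal D$ and

$$
\|\Delta_i'\|_\infty\le\alpha\sqrt\kappa\,(\lambda_i+\lambda_{i+1}),\qquad
\|\Delta_i''\|_2\le\alpha\sqrt\kappa\,(\delta_i+\delta_{i+1}).
$$

Define $\tilde F:=F_0+\sum_{i=0}^{M-1}\Delta_i''\in\mathcal F$. For each $j=0,\dots,M$, telescoping gives

$$
\tilde F=F_j-\sum_{i<j}\Delta_i'+\sum_{j\le i<M}\Delta_i'' .
$$

At each step, $\lambda_i$ at least doubles and $\delta_i$ at least halves. Hence

$$
\sum_{i<j}(\lambda_i+\lambda_{i+1})\le3\lambda_j,\qquad
\sum_{j\le i<M}(\delta_i+\delta_{i+1})\le3\delta_j .
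$$

Since $\alpha(1+3\sqrt\kappa)=6$, it follows from (5) that $d_{\tilde F}(6\lambda_j)\le6\delta_j$. Together with (31), this proves the lemma. ∎

We can now prove the main result.

**Theorem 4.** *Every regular plant (20) has a stabilizing controller (21) of order $n$ whose closed-loop system $F_*$ satisfies*

$$
\|F_*\|_q\le24\,\|F\|_q,\qquad J_\varphi(F_*)\le J_\varphi(40F)
\tag{32}
$$

*for all $F\in\overline{\mathcal F}$, all $2\le q\le\infty$ and all $\varphi\in\Phi$.*

*Proof.* If $F_0=0$, take the LQG controller. Otherwise, let $\tilde F$ be given by Lemma 3. It is nonzero because $\|\tilde F\|_2\ge\|F_0\|_2$. For every $F\in\overline{\mathcal F}$ and $\lambda\ge0$,

$$
d_{\tilde F}(12\lambda)\le12\,d_F(\lambda)=d_{12F}(12\lambda).
$$

By Lemma 1(a), $\|\tilde F\|_q\le12\|F\|_q$ and $J_\varphi(\tilde F)\le J_\varphi(12\sqrt2F)$. Let $F_*$ be obtained from $\tilde F$ by Theorem 3. It does not depend on $F$, $q$ or $\varphi$. The constants multiply to $2\cdot12=24$ and $\frac{5\sqrt2}3\cdot12\sqrt2=40$. ∎

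By (2), every cumulant rate of the energy of the scaled output $z/24$ is then at most the infimum of the corresponding unscaled rate over $\mathcal F$. Consequently, for all weights $\beta_k\ge0$,

$$
\sum_{k\ge1}\beta_k\|F_*/24\|_{2k}^{2k}\le\inf_{F\in\overline{\mathcal F}}\ \sum_{k\ge1}\beta_k\|F\|_{2k}^{2k}.
$$

This covers the quadro-quartic and risk-sensitive criteria for all $\theta\ge0$ at once.

The order $n$ in Theorem 4 cannot be lowered, whatever the constants. Let $T\in\mathcal{RH}_2$ be scalar of degree $n$, and consider the regular plant $z=T\dot w+u$, $y=w$. Its optimal cost is zero and is attained only by the controller with transfer function $-T$.

## VII. Static state feedback

Suppose now that the controller has access to both the state and the noise:

$$
d\xi_t=(a\xi_t+b_1x_t)\,dt+b_2\,dw_t,\qquad u_t=c_1x_t+c_2\xi_t .
$$

Let $\mathcal F^{\rm FI}$ be the set of closed-loop systems produced by stabilizing full-information controllers of this form, of any finite order.

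**Theorem 5.** *Suppose $(A,B_2)$ is stabilizable and the two column rank conditions of Section VI hold. Then there is a constant matrix $K$, with $A+B_2K$ Hurwitz, such that*

$$
F_*:=(A+B_2K,\ B_1,\ C_1+D_{12}K)
$$

*satisfies (32) for all $F\in\overline{\mathcal F^{\rm FI}}$, all $2\le q\le\infty$ and all $\varphi\in\Phi$.*

*Proof.* The set $\mathcal F^{\rm FI}$ has the form (29) with $V=I$ [3, Chapter 14]. Here $F_0$ is the closed-loop system of the linear quadratic regulator $u=K_0x$, and $Y$ is the transfer function from the noise to $(D_{12}^{\rm T}D_{12})^{1/2}(u-K_0x)$. If $F_0=0$, take $K=K_0$.

Otherwise, Lemma 3 applies, and it remains to obtain (28) with a static gain. Take a certificate from Theorem 1(b) for a nonzero closed-loop system $F=(\mathcal A,\mathcal B,\mathcal C)$. With $\Gamma:=[I_n\ \ 0]$ and $c:=[c_1\ \ c_2]$, we have

$$
\Gamma\mathcal A=A\Gamma+B_2c,\qquad\Gamma\mathcal B=B_1,\qquad\mathcal C=C_1\Gamma+D_{12}c .
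$$

Put $X':=(\Gamma X^{-1}\Gamma^{\rm T})^{-1}$, $\Pi:=X^{-1}\Gamma^{\rm T}X'$ and $K:=c\Pi$. Then $\Gamma\Pi=I$ and $\Pi^{\rm T}X=X'\Gamma$. Therefore

$$
\begin{gathered}
\Pi^{\rm T}X\Pi=X',\qquad\Pi^{\rm T}X\mathcal A\Pi=X'(A+B_2K),\\
\Pi^{\rm T}X\mathcal B=X'B_1,\qquad\mathcal C\Pi=C_1+D_{12}K .
\end{gathered}
$$

By congruence, $X'$ and the matrices $\Pi^{\rm T}L_j$ form a certificate for the static feedback loop. Its residuals do not exceed the original ones, because $\Pi(\Pi^{\rm T}X\Pi)^{-1}\Pi^{\rm T}\preceq X^{-1}$. Lemma 2 gives stability and (28). The remaining parts of the proofs of Theorems 3 and 4 apply unchanged. ∎

## VIII. Comparison with LQG and risk-sensitive controllers

We call a stabilizing controller *risk-sensitive* if, for some $\theta\ge0$, it minimizes $J_{\varphi_\theta}$ over $\mathcal F$ with a finite value. This includes the LQG controller. The next theorem shows that this family cannot replace the controller of Theorem 4.

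**Theorem 6.** *For every $2<q<\infty$, there is a regular plant on which the closed-loop system $F$ of every risk-sensitive controller satisfies*

$$
\|F\|_q>\frac q9\,\inf_{G\in\mathcal F}\|G\|_q .
$$

*Proof.* We use the classical growth of the norm of the Riesz projection with $q$. Let $G_0(i\omega):=i\operatorname{sgn}\omega$ for $|\omega|<1$, and let $G_0$ vanish elsewhere. By the formula for the Hilbert transform of the indicator of an interval, the anticausal part $G_0^-$ satisfies

$$
|G_0^-(i\omega)|\ge\frac1{2\pi}\ln\frac{1-\omega^2}{\omega^2}\ge\frac1\pi\ln\frac1{\sqrt2|\omega|},
\qquad0<|\omega|<\frac1{\sqrt2}.
$$

Integration and Stirling's lower bound for the gamma function give

$$
\frac{\|G_0^-\|_q}{\|G_0\|_q}\ge\frac1\pi\Big(\frac1{\sqrt2}\int_0^\infty t^q\mathrm e^{-t}dt\Big)^{1/q}\ge\frac q{\mathrm e\pi}>\frac q9 .
$$

Approximate $G_0$ in the $q$-norm by a strictly proper real rational function without imaginary poles. By the theorem of M. Riesz [16], taking the anticausal part is continuous in this norm. We thus obtain a strictly proper antistable real rational function $R$, a function $K_1\in\mathcal{RH}_2$ and a number $\mu$ with

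$$
\frac q9\,\|R+K_1\|_q<\mu<\|R\|_q .
\tag{33}
$$

Let $\Theta$ be a real rational inner function whose zeros cancel the poles of $R$. Let $H(s):=\beta\varepsilon/(s+\varepsilon)$, where $\beta>\|R\|_\infty$ and $\varepsilon>0$. Consider a stable realization of the plant

$$
z_1=\Theta R\,\dot w_1+\Theta u,\qquad z_2=H\dot w_2,\qquad y=w_1 .
$$

This plant is regular, and its closed-loop systems are $\operatorname{diag}(\Theta(R+K),H)$ with $K\in\mathcal{RH}_2$.

Since $\|H\|_\infty=\beta$, a finite risk-sensitive cost requires $\theta\le\beta^{-2}$. Compare a minimizer $K$ with the zero controller, using $s\le\varphi_\theta(s)\le s/(1-\theta s)$ for $\theta s<1$. This gives

$$
\|R\|_2^2+\|K\|_2^2\le J_{\varphi_\theta}(R+K)\le J_{\varphi_\theta}(R)\le\frac{\|R\|_2^2}{1-\|R\|_\infty^2/\beta^2}.
$$

Hence $\|K\|_2\to0$ as $\beta\to\infty$, uniformly in $\theta$ and $\varepsilon$. By Fatou's lemma, the $q$-norm is lower semicontinuous on $\mathcal L_2$. We can therefore fix $\beta$ so large that every risk-sensitive controller has $\|F\|_q\ge\|R+K\|_q>\mu$.

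Finally, $\|H\|_q\to0$ as $\varepsilon\to0$. For small $\varepsilon$, the first inequality in (33) shows that the controller $K_1$ has closed-loop $q$-norm less than $9\mu/q$. ∎

## Appendix

### A. Endpoint behaviour of the optimal clipping error

**Lemma 4.** *Suppose (29) holds. Then $\delta(\lambda)\to\delta(0)=\|F_0\|_2$ as $\lambda\to0$. Moreover, $\delta(\lambda)=0$ implies $\lambda\ge\gamma$.*

*Proof.* The equality $\delta(0)=\|F_0\|_2$ follows from $F_0\perp\mathcal D$. For $\varepsilon>0$, put $W(s):=F_0(s)/(1-\varepsilon s)$. This function is integrable on the imaginary axis. For $\Delta\in\mathcal D$, we have

$$
\langle W,\Delta\rangle=\langle F_0,\Delta/(1+\varepsilon s)\rangle=0,
$$

because $\Delta/(1+\varepsilon s)\in\mathcal D$. Hence, for every $F\in\mathcal F$,

$$
|\langle W,F_0\rangle|=|\langle W,F\rangle|\le\lambda\|W\|_1+\|W\|_2\,d_F(\lambda).
$$

Take the infimum over $F$, let $\lambda\to0$, and then let $\varepsilon\to0$. This gives $\delta(0+)\ge\|F_0\|_2$. The opposite inequality follows from monotonicity.

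Now suppose $\delta(\lambda)=0$. Then there are $Y_k\in\mathcal{RH}_2$ and $G_k\in\mathcal L_2$ with

$$
\|G_k\|_\infty\le\lambda,\qquad\|F_0+UY_kV-G_k\|_2\to0 .
$$

Map the right half-plane onto the unit disc by $s\mapsto(1-s)/(1+s)$. Arc length on the circle corresponds to a multiple of $d\omega/(1+\omega^2)$, so the convergence also holds in $L_2$ of the circle, and the $Y_k$ are bounded there. A subsequence converges weakly to a function $Y$ in the Hardy space of the disc, with real Taylor coefficients. The function $G:=F_0+UYV$ is the weak limit of the corresponding $G_k$. Thus $\|G\|_\infty\le\lambda$, and $Y$ is bounded.

Let $Y^{(k)}$ and $G^{(k)}$ be the Fejér means of $Y$ and $G$, so that $\|G^{(k)}\|_\infty\le\lambda$. Since $Y$ is bounded and $F_0,U,V$ are uniformly continuous on the circle,

$$
\|F_0+UY^{(k)}V-G^{(k)}\|_\infty\to0 .
$$

As a function of $s$, each $Y^{(k)}$ is real rational, proper and stable. Therefore, for $\varepsilon>0$, the system

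$$
F_0+\frac{UY^{(k)}V}{1+\varepsilon s}
=\frac{F_0+UY^{(k)}V}{1+\varepsilon s}+\frac{\varepsilon sF_0}{1+\varepsilon s}
$$

belongs to $\mathcal F$. The last term has $\mathcal H_\infty$-norm $O(\varepsilon)$ because $F_0$ is strictly proper. Letting $\varepsilon\to0$ and then $k\to\infty$ gives $\gamma\le\lambda$. ∎
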